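\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\qed{ \rule{.08in}{.08in}}
\allowdisplaybreaks

\title{\LARGE \bf The Price of Switching the Order of Operations\\ in Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The paper studies gradient tracking in which each agent chooses, at each time, whether to communicate before or after its local updates. For positive semidefinite weights with spectral gap $\gamma$ and $L$-smooth costs with condition number $\kappa$, the largest stepsize that is safe under arbitrary switching is shown to have order $\max\{\gamma^{1/3},\kappa^{-1/4}\}/L$, although every fixed assignment of orders tolerates stepsizes of order $1/L$. Above the threshold, a single periodically switching agent can make the network diverge. The best linear rate under arbitrary switching is also determined up to absolute constants.
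\end{abstract}

\section{Introduction}

Most distributed optimization algorithms descending from \cite{nedic2009} interleave two operations, a local descent step and an exchange with neighbors. Either one can come first, and the two orders are known as adapt-then-combine (ATC) and combine-then-adapt \cite{sayed}. We study the effect of the order in the following setting.

A group of $n$ agents communicates over a fixed connected undirected graph with vertex set $\mathcal V=\{1,\ldots,n\}$. We write $\mathcal N_i$ for the set consisting of agent $i$ and its neighbors. Agent $i$ alone has access to a cost $f_i:\R^d\to\R$, and all agents seek the minimizer $x^*$ of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
Throughout, each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu$.

Gradient tracking solves this problem at a linear rate with a constant stepsize. Its combine-first version is DIGing \cite{diging,quli}, its adapt-first version is AugDGM or ATC-DIGing \cite{augdgm,atc}, and Push-DIGing \cite{diging} uses one order for each of its two variables. The original analyses of DIGing need a stepsize of order at most $\gamma^2/L$, where $\gamma$ is the spectral gap of the weight matrix. Later work removed the gap from the stepsize condition for suitable weights \cite{alghunaim,xu}. Recently, Tian, Chai, and Xu \cite{tian} found the exact optimal worst-case rates of DIGing and AugDGM over a class of weight matrices which admits negative eigenvalues. In these results all agents follow one fixed order. More flexible schemes let the whole network skip communication at random \cite{berahas}, or let individual agents choose between gradient and Newton steps \cite{dish}.

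Lin and Liu \cite{linliu,tool} proposed making the order itself a private decision, which each agent may revise at every time. They proved that subgradient-push keeps its $O(1/\sqrt t)$ rate under such switching, and anticipated that the idea would apply to Push-DIGing. The conference version \cite{acc} uses the switching to conceal subgradients.

This paper asks what that freedom costs in a linearly convergent method. In particular, can switching between two convergent orders produce divergence? It can, and we determine up to absolute constants both the stepsize at which this begins and the resulting loss of speed. We also identify three restrictions on the switching, each of which removes the loss. We know of no earlier analysis of gradient tracking in which agents switch their orders individually.

\section{DIGing and ATC-DIGing}

In both algorithms, agent $i$ keeps an estimate $x_i(t)\in\R^d$ of $x^*$ and an estimate $y_i(t)\in\R^d$ of the average gradient, with $y_i(0)=\nabla f_i(x_i(0))$. Let
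$$\delta_i(t)=\nabla f_i(x_i(t+1))-\nabla f_i(x_i(t)).$$
DIGing with stepsize $\alpha>0$ is
\begin{align*}
x_i(t+1)&=\sum_{j\in\mathcal N_i}w_{ij}x_j(t)-\alpha y_i(t),\\
y_i(t+1)&=\sum_{j\in\mathcal N_i}w_{ij}y_j(t)+\delta_i(t),
\end{align*}
and ATC-DIGing is
\begin{align*}
x_i(t+1)&=\sum_{j\in\mathcal N_i}w_{ij}\big[x_j(t)-\alpha y_j(t)\big],\\
y_i(t+1)&=\sum_{j\in\mathcal N_i}w_{ij}\big[y_j(t)+\delta_j(t)\big].
\end{align*}
Set $w_{ij}=0$ for $j\notin\mathcal N_i$, and let $W=[w_{ij}]$.

\vspace{.05in}

\begin{assumption}\label{as:W}
The matrix $W$ is symmetric and stochastic. Its eigenvalue $1$ is simple, and its other eigenvalues lie in $[0,1-\gamma]$, where $\gamma\in(0,1]$.\footnote{Nonnegative eigenvalues can always be arranged by replacing $W$ with $(I+W)/2$. An eigenvalue near $-1$ restricts the stepsize even without switching \cite{tian}.}
\end{assumption}

\vspace{.05in}

Without the tracking variable, switching costs nothing in stepsize. Indeed, under Assumption~\ref{as:W} and with a constant stepsize, one step of the algorithm of \cite{linliu} is
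\begin{align*}
x\mapsto\;&W(x-\alpha\Sigma \nabla)-\alpha(I-\Sigma)\nabla\\
=\;&\tfrac12\big[x-\alpha(2I-\Sigma)\nabla\big]+\tfrac12(2W-I)\big[x-\alpha\Sigma \nabla\big],
\end{align*}
where $\nabla$ stacks the local gradients and the diagonal $0$--$1$ matrix $\Sigma$ records the agents' choices. If $\alpha<1/L$, the first bracket is a contraction, while the second bracket and $2W-I$ are nonexpansive. Thus all these maps are contractions in one norm. The bound $1/L$ is already needed for $\Sigma=0$ when $W$ is singular. Gradient tracking turns out to behave differently.

\section{Heterogeneous Gradient Tracking}

Following \cite{linliu}, we give agent $i$ switching signals $\sigma_i(t),\theta_i(t)\in\{0,1\}$, one for each variable:
\begin{align}
x_i(t+1)=\;&\sum_{j\in\mathcal N_i}w_{ij}\big[x_j(t)-\alpha\sigma_j(t)y_j(t)\big]\nonumber\\
&-\alpha\big(1-\sigma_i(t)\big)y_i(t),\label{eq:x}\\
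y_i(t+1)=\;&\sum_{j\in\mathcal N_i}w_{ij}\big[y_j(t)+\theta_j(t)\delta_j(t)\big]\nonumber\\
&+\big(1-\theta_i(t)\big)\delta_i(t).\label{eq:y}
\end{align}
Agent $j$ transmits the two bracketed quantities in turn, and no agent needs to know the signals of another. Agent $i$ performs a DIGing step when $\sigma_i(t)=\theta_i(t)=0$ and an ATC-DIGing step when $\sigma_i(t)=\theta_i(t)=1$.

Fix $\mu$, $L$, and $\gamma$. An {\em instance} consists of $n$, $d$, costs and weights with these parameters, initial states, and switching signals. We call $\alpha$ {\em safe} if all $x_i(t)$ converge to $x^*$ in every instance. The {\em worst-case rate} $\mathcal R(\alpha)$ is the supremum over all instances of $\limsup_{t\to\infty}\max_i|x_i(t)-x^*|^{1/t}$.\footnote{We use $|\cdot|$ for the Euclidean or Frobenius norm and a dot for the corresponding inner product. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide absolute constants only.} Define
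$$\alpha^*=\frac{\max\{\gamma^{1/3},\kappa^{-1/4}\}}{L}.$$

\begin{theorem}\label{th:main}
For all $0<\mu\le L$ and $\gamma\in(0,1]$, the algorithm \eqref{eq:x}--\eqref{eq:y} has the following properties.
\begin{itemize}
\item[1)] The supremum of the safe stepsizes is $\asymp\alpha^*$.
\item[2)] The best worst-case rate satisfies
$$\sup_{\alpha>0}\big(1-\mathcal R(\alpha)\big)\asymp\min\Big\{\frac{\gamma}{\sqrt\kappa},\frac{\gamma^{1/3}}{\kappa}\Big\}.$$
\end{itemize}
\end{theorem}

\vspace{.05in}

We will derive Theorem~\ref{th:main} from two more detailed statements. Let
\begin{equation}\label{eq:rho}
\rho=10^{-3}\min\Big\{\alpha\mu,\frac{\gamma^2}{\alpha L}\Big\}.
\end{equation}

\begin{theorem}\label{th:conv}
There is an absolute constant $c>0$ such that, if $\alpha\le c\alpha^*$, then in every instance
\begin{equation}\label{eq:rate}
|x_i(t)-x^*|\le K(1-\rho)^t,\qquad i\in\mathcal V,\ t\ge0,
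\end{equation}
where $K$ depends neither on $t$ nor on the switching signals.
\end{theorem}

\vspace{.05in}

\begin{theorem}\label{th:div}
There is an absolute constant $C$ such that, if $\alpha\ge C\alpha^*$, then the iterates grow exponentially in some instance with scalar quadratic costs. In this instance $\sigma_1(t)=\theta_1(t)$ is periodic, and all other agents always perform DIGing steps.
\end{theorem}

\vspace{.05in}

Theorem~\ref{th:conv} holds for every sequence of signals, so it covers signals chosen by an adversary who sees all states. It shows that $c\gamma^{1/3}/L$ is safe for every condition number, and that $c\kappa^{-1/4}/L$ is safe for every spectral gap. Push-sum weights are constant when $W$ is doubly stochastic, so Theorem~\ref{th:div} also applies to Push-DIGing when both of its updates may be reordered.

\subsection{Analysis}

Put $a=\alpha L$ and $m=\alpha\mu$. The proofs are guided by the following picture. Gradient tracking with unequal curvatures can have a lightly damped oscillation, whose quality factor is at most of order
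\begin{equation}\label{eq:Q}
Q=1+\min\big\{\sqrt{a/\gamma},\ \kappa^{1/4}\big\}.
\end{equation}
Switching can modulate the stiffness of this oscillation by a relative amount of order $a$. Parametric resonance \cite[\S27]{landau} then becomes possible when $aQ$ is of order one, that is, when $\alpha$ is of order $\alpha^*$.

We first normalize the variables. Let $x(t),y(t)\in\R^{n\times d}$ have rows $(x_i(t)-x^*)^\top$ and $\alpha y_i(t)^\top$. Let $g(t)=\nabla\Phi(x(t))$, where
$$\Phi(\xi)=\alpha\sum_{i=1}^n\big[f_i(x^*+\xi_i)-f_i(x^*)-\nabla f_i(x^*)\cdot\xi_i\big].$$
The function $\Phi$ is $m$-strongly convex and $a$-smooth, with minimum $\Phi(0)=0$. Hence, if $\xi$ is the difference of two points and $\chi$ is the difference of the gradients there, then
\begin{equation}\label{eq:sector}
\chi\cdot\xi\ge\frac{|\chi|^2}{2a}+\frac{m|\xi|^2}{2}.
\end{equation}
Let $A=I-W$, $J=\1\1^\top/n$, and $(\Delta p)(t)=p(t+1)-p(t)$. The algorithm becomes
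\begin{equation}\label{eq:sys}
\begin{aligned}
\Delta x&=-Ax-y+Au,\\
\Delta y&=-Ay+\Delta g-Av,\qquad Jy(0)=Jg(0),
\end{aligned}
\end{equation}
together with
\begin{equation}\label{eq:loop}
u(t)=\Sigma(t)y(t),\qquad v(t)=\Theta(t)\Delta g(t),
\end{equation}
where $\Sigma(t)$ and $\Theta(t)$ are diagonal with entries $\sigma_i(t)$ and $\theta_i(t)$. We will study \eqref{eq:sys} with arbitrary inputs $u,v$ and impose \eqref{eq:loop} afterwards. Every solution of \eqref{eq:sys} satisfies $Jy=Jg$ and $\Delta Jx=-Jg$.

Until Theorem~\ref{th:conv} is proved, assume that $a\le10^{-3}$. Note that \eqref{eq:rho} implies $\rho\le10^{-3}\gamma$. Put $r=1-\rho$ and
$$\|p\|_T^2=\sum_{t=0}^Tr^{-2t}|p(t)|^2,\qquad\|p\|=\sup_T\|p\|_T.$$
Transforms $\hat p(z)=\sum_tp(t)z^{-t}$ are taken on the circle $|z|=r$. There we write $s=z-1$ and $\beta=-\re s$. Since $2\beta=1-r^2+|s|^2$,
\begin{equation}\label{eq:beta}
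0<\beta\le\min\{|s|,\ \rho+|s|^2/2\}.
\end{equation}
Each eigenvalue $\lambda$ of $A$ is zero or lies in $[\gamma,1]$. Since $|s+\lambda|\ge\lambda-\rho$, in both cases
\begin{equation}\label{eq:pole}
\lambda\le2|s+\lambda|,\qquad|s|\le3|s+\lambda|.
\end{equation}
Up to normalization, the modal transfer function of DIGing is $G=s/(s+\lambda)^2$, as in \cite{tian}. From $1/G=s+2\lambda+\lambda^2/s$,
\begin{equation}\label{eq:reG}
\re G=2\lambda|G|^2-\frac{\beta(|s|^2+\lambda^2)}{|s+\lambda|^4}.
\end{equation}
For $\lambda>0$, \eqref{eq:beta} and \eqref{eq:pole} bound the last fraction by $13(4\rho/\gamma^2+9/2)\le1/(4a)$. Thus
\begin{equation}\label{eq:passive}
-\frac1{4a}\le\re G-2\lambda|G|^2\le0,\qquad\lambda>0.
\end{equation}

Define three commuting causal filters by
\begin{gather*}
(Sp)(t)=\sum_{\tau=0}^{t-1}W^{t-1-\tau}(I-J)p(\tau),\\
B=AS,\qquad F=\Delta S=I-J-B.
\end{gather*}
They vanish on the mode $\lambda=0$. On the other modes their transfer functions are $1/(s+\lambda)$, $\lambda/(s+\lambda)$, and $s/(s+\lambda)$, with poles inside the circle. By Parseval's identity and causality, their gains in each $\|\cdot\|_T$ are at most $2/\gamma$, $2$, and $3$, respectively.

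The first lemma is a standard passivity estimate.

\vspace{.05in}

\begin{lemma}\label{lm:passive}
Suppose that sequences $\xi,\chi$ satisfy \eqref{eq:sector} at all times, that $\Delta J\xi=-J\chi$, and that $(I-J)\xi=-FS\chi+e$. Then, for all $T$,
$$\|\chi\|_T\le4a\|e\|_T+|J\xi(0)|.$$
\end{lemma}

\vspace{.05in}

{\bf Proof of Lemma~\ref{lm:passive}:}
The filter $FS$ is causal and has transfer function $G$ on the modes $\lambda>0$. Applying \eqref{eq:passive} to $\chi$ truncated after time $T$ gives
$$-\sum_{t=0}^Tr^{-2t}\chi\cdot FS\chi\le\frac{\|(I-J)\chi\|_T^2}{4a}.$$
Summing the identity $2J\chi\cdot J\xi=|J\chi|^2-\Delta|J\xi|^2$ gives
$$\sum_{t=0}^Tr^{-2t}J\chi\cdot J\xi\le\frac{\|J\chi\|_T^2+|J\xi(0)|^2}{2}+\rho\|\xi\|_T^2.$$
Combining these with \eqref{eq:sector} and $\rho\le m/2$,
$$\frac{\|\chi\|_T^2}{4a}\le\frac{|J\xi(0)|^2}{2}+\|\chi\|_T\|e\|_T,$$
which implies the claim.
\hfill$\qed$

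\vspace{.05in}

From now on, $K$ denotes any quantity bounded by $|x(0)|+|y(0)|$ times a number depending only on $a,m,\gamma$. We write $p\doteq p'$ if $\|p-p'\|\le K$. Direct summation shows that
\begin{equation}\label{eq:commute}
(S\Delta p)(t)=(Fp)(t)-W^t(I-J)p(0).
\end{equation}
Since $1-\gamma<r$, solving \eqref{eq:sys} yields
\begin{align}
y&\doteq Jg+S\Delta g-Bv\doteq Jg+Fg-Bv,\label{eq:soly}\\
(I-J)x&\doteq-FSg+Bu+BSv.\label{eq:solx}
\end{align}

\begin{lemma}\label{lm:basic}
Every solution of \eqref{eq:sys} satisfies, for all $T$,
\begin{align}
\|g\|_T&\le4a\|Bu+BSv\|_T+K,\label{eq:g}\\
\|\Delta g\|_T&\le4a\|FAu\|_T+24a\|v\|_T+K.\label{eq:dg}
\end{align}
Two solutions with the same inputs satisfy
\begin{equation}\label{eq:incr}
\|x-x'\|+\|y-y'\|\le K,
\end{equation}
where $K$ now refers to the difference of the initial states.
\end{lemma}

\vspace{.05in}

{\bf Proof of Lemma~\ref{lm:basic}:}
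For \eqref{eq:g}, apply Lemma~\ref{lm:passive} to $(x,g)$ using \eqref{eq:solx}. Differencing \eqref{eq:solx} and using \eqref{eq:commute} gives
$$(I-J)\Delta x\doteq-FS\Delta g+FAu+FBv.$$
Since $J\Delta x(0)=-Jg(0)$, Lemma~\ref{lm:passive} applied to $(\Delta x,\Delta g)$ gives \eqref{eq:dg}. For two solutions the inputs cancel, and Lemma~\ref{lm:passive} applied to $(x-x',g-g')$ gives $\|g-g'\|\le K$. Strong convexity and \eqref{eq:soly} then give \eqref{eq:incr}.
\hfill$\qed$

\vspace{.05in}

The next lemma is the main step. Its proof uses O'Shea--Zames--Falb multipliers \cite{oshea,zames} with exponential weights, as in \cite{lessard,freeman}. We derive the inequalities that we need. The sharp exponents come from a multiplier of size $|z-1|$, which measures half a time derivative.

\vspace{.05in}

\begin{lemma}\label{lm:key}
If $x(0)=y(0)=0$ and $u,v$ have finite support, then the solution of \eqref{eq:sys} satisfies
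$$\|y\|^2\lesssim aQ\|u\|^2+Q^2\|v\|^2.$$
\end{lemma}

\vspace{.05in}

{\bf Proof of Lemma~\ref{lm:key}:}
Once the inputs have vanished, \eqref{eq:incr} compares the solution with the zero solution. Hence $\|x\|$, $\|y\|$, and $\|g\|$ are finite. Extend all sequences by zero to negative times, and expand them in an orthonormal eigenbasis of $A$. In each mode, including $\lambda=0$,
\begin{equation}\label{eq:freq}
\begin{gathered}
\hat x=-G\hat g+\hat e,\qquad
\hat e=\frac{\lambda\hat u}{s+\lambda}+\frac{\lambda\hat v}{(s+\lambda)^2},\\
\hat y=(s+\lambda)G\hat g-\frac{\lambda\hat v}{s+\lambda}.
\end{gathered}
\end{equation}
Let $\langle\cdot\rangle$ denote summation over the modes and averaging over the circle, so that $\|p\|^2=\langle|\hat p|^2\rangle$. Define
\begin{gather*}
P=\lambda^2|G\hat g|^2,\quad E=|s|^2|G\hat g|^2,\quad N=|s||\hat g||\hat e|,\\
D=|s|\big(|\hat g|^2/a+m|\hat x|^2+\lambda|G\hat g|^2\big).
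\end{gather*}
All four have finite averages. By \eqref{eq:pole} and \eqref{eq:freq},
\begin{equation}\label{eq:yPE}
\|y\|^2\lesssim\langle P\rangle+\langle E\rangle+\|v\|^2.
\end{equation}
Moreover, $N\le2|s\hat g||\hat u|+P^{1/2}|\hat v|$, and $s\hat g$ is the transform of $\Delta g$. Thus \eqref{eq:dg}, in which now $K=0$, gives
\begin{equation}\label{eq:N}
\langle N\rangle\lesssim a\|u\|^2+a\|v\|^2+\langle P\rangle^{1/2}\|v\|.
\end{equation}

{\em Step 1: a bound on $D$.}
In every mode,
\begin{equation}\label{eq:allmodes}
-\frac{|\hat g|^2}{4a}-\frac{m|\hat x|^2}4\le(\re G)|\hat g|^2-2\lambda|G\hat g|^2\le0.
\end{equation}
For $\lambda>0$ this follows from \eqref{eq:passive}. For $\lambda=0$ it follows from \eqref{eq:beta}, \eqref{eq:reG}, and $\hat x=-\hat g/s$. Let
$$M(z)=\sum_{j=1}^\infty\frac{|z^j-1|^2}{j^2}.$$
Then $M\le\sum_j\min\{|s|^2,4/j^2\}\le4|s|$. Also, since $|z^j-1-js|\le j(j-1)|s|^2/2$, each term with $(j-1)|s|\le1$ is at least $|s|^2/4$. There are at least $1/|s|$ such terms, so $M\ge|s|/4$.

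Apply \eqref{eq:sector} to the points $x(t+j)$ and $x(t)$, multiply by $r^{-2t}j^{-2}$, and sum over $t\in\mathbb Z$ and $j\ge1$. By Parseval's identity,
$$\Big\langle M\Big(\frac{|\hat g|^2}{2a}+\frac{m|\hat x|^2}2\Big)\Big\rangle\le\big\langle M\re(\hat g^*\hat x)\big\rangle.$$
Substituting $\hat x=-G\hat g+\hat e$ on the right and using \eqref{eq:allmodes},
\begin{equation}\label{eq:DN}
\langle D\rangle\le64\langle N\rangle.
\end{equation}

{\em Step 2: comparison of $P$ and $E$.}
For $j\ge1$, convexity gives
$$g(t)\cdot\big(x(t)-x(t+j)\big)\ge\Phi(x(t))-\Phi(x(t+j)).$$
With weights $r^{-2t}$, the right side sums over $t\in\mathbb Z$ to $(1-r^{2j})\sum_tr^{-2t}\Phi(x(t))\ge0$. Therefore
\begin{equation}\label{eq:ZF}
\big\langle\re(H\hat g^*\hat x)\big\rangle\ge0
\end{equation}
for $H=1-z^j$, and hence, for any $\omega>0$, for
$$H_\omega=\sum_{j=1}^\infty\frac{\omega^2(1-z^j)}{(1+\omega)^{j+1}}=\frac{-\omega s}{\omega-s}.$$
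The convex conjugate of $\Phi$ is nonnegative, vanishes at zero, and has gradient $x(t)$ at $g(t)$. The same argument for the conjugate, with $j=1$, gives \eqref{eq:ZF} for $H=1-\bar z=-\bar s$. Both $H_\omega$ and $-\bar s$ have modulus at most $|s|$, so for these two multipliers
\begin{equation}\label{eq:HG}
\big\langle\re(HG)|\hat g|^2\big\rangle\le\langle N\rangle.
\end{equation}

Since $\re(\bar sG)=|G|^2\re\big((s+\lambda)^2\big)$,
\begin{align}
\re(\bar sG)|\hat g|^2&=P-E+2\beta(\beta-\lambda)|G\hat g|^2\nonumber\\
&=P-E+O(D).\label{eq:balance}
\end{align}
To justify the last equality, note from \eqref{eq:beta} that $\beta\lambda\le|s|\lambda$ and $\beta^2\le|s|(\rho+|s|^2/2)$. Here $|sG|\le9$, while $\rho|G\hat g|^2$ is at most $\lambda|G\hat g|^2$ if $\lambda>0$ and at most $m|\hat x|^2$ if $\lambda=0$. Taking $H=-\bar s$ in \eqref{eq:HG} and using \eqref{eq:DN},
\begin{equation}\label{eq:EP}
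\langle E\rangle\le\langle P\rangle+O(\langle N\rangle).
\end{equation}
Next put
$$\Lambda=\frac{\omega^2}{|\omega-s|^2}=\frac{\omega^2}{\omega^2+2\omega\beta+|s|^2}.$$
Then $H_\omega-\Lambda\bar s=2\beta\Lambda+\omega|s|^2/|\omega-s|^2$ is a real number in $[0,3|s|]$, and $|s||\re G||\hat g|^2\le2D$ by \eqref{eq:allmodes}. Taking $H=H_\omega$ in \eqref{eq:HG} and using \eqref{eq:DN} and \eqref{eq:balance},
\begin{equation}\label{eq:PE}
\langle\Lambda P\rangle\le\langle\Lambda E\rangle+O(\langle N\rangle).
\end{equation}

{\em Step 3: a bound on $P$.}
If $\lambda=0$, then $P=0$. If $\lambda>0$, then $|G|\le4|s|/\lambda^2$, and so
$$P\le\min\Big\{\frac{\lambda}{|s|},\frac{16a|s|}{\lambda^2}\Big\}D.$$
Geometric means with weights $(\frac12,\frac12)$ and $(\frac23,\frac13)$ give
\begin{equation}\label{eq:means}
P\le4\sqrt{a/\gamma}\,D,\qquad P\le3(a/|s|)^{1/3}D.
\end{equation}
Choose $\omega=a\kappa^{-3/4}$, so that $(a/\omega)^{1/3}=\omega/m=\kappa^{1/4}$. Considering $|s|\le\omega$ and $|s|>\omega$ separately shows that $1-\Lambda\le3(|s|/\omega)^{1/3}$. Hence
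$$\langle(1-\Lambda)P\rangle\le9\kappa^{1/4}\langle D\rangle.$$
Also, $E\le2|s|^2(|\hat x|^2+|\hat e|^2)$ and $\Lambda|s|^2\le\min\{\omega|s|,\omega^2,|s|^2\}$. Using these three bounds for the terms in $\hat x$, $\hat u$, and $\hat v$, respectively,
$$\langle\Lambda E\rangle\lesssim\kappa^{1/4}\langle D\rangle+a^2\|u\|^2+\|v\|^2.$$
The last two displays and \eqref{eq:PE} give one bound on $\langle P\rangle$, and the first inequality in \eqref{eq:means} gives another. Taking the better one and using \eqref{eq:DN},
$$\langle P\rangle\lesssim Q\langle N\rangle+a^2\|u\|^2+\|v\|^2.$$
By \eqref{eq:N} and Young's inequality, $\langle P\rangle\lesssim aQ\|u\|^2+Q^2\|v\|^2$. By \eqref{eq:N} and \eqref{eq:EP}, the same bound holds for $\langle N\rangle$ and $\langle E\rangle$. The lemma now follows from \eqref{eq:yPE}.
\hfill$\qed$

\vspace{.05in}

We can now impose the feedback \eqref{eq:loop}.

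\vspace{.05in}

{\bf Proof of Theorem~\ref{th:conv}:}
If $\alpha\le c\alpha^*$ with $c\le10^{-3}$, then $a\le c$ and $aQ\le2c$. From \eqref{eq:loop}, $\|u\|_T\le\|y\|_T$ and $\|v\|_T\le\|\Delta g\|_T$. Thus \eqref{eq:dg} gives
$$\|\Delta g\|_T\lesssim a\|y\|_T+K.$$
Fix $T$ and set the inputs to zero after time $T$, which does not affect the solution up to that time. Compare this solution with the one that has the same inputs and zero initial state. By \eqref{eq:incr} and Lemma~\ref{lm:key},
\begin{align*}
\|y\|_T&\lesssim\sqrt{aQ}\,\|u\|_T+Q\|v\|_T+K\\
&\lesssim\big(\sqrt{aQ}+aQ\big)\|y\|_T+K.
\end{align*}
For a sufficiently small absolute constant $c$, it follows that $\|y\|_T\le K$ for all $T$. Hence $\|\Delta g\|\le K$.

It remains to show that $\|\Delta g\|\le K$ implies \eqref{eq:rate}. By strong convexity $|\Delta x(t)|\le Kr^t$, so $x(t)$ has a limit $x_\infty$ and $|x(t)-x_\infty|\le Kr^t$. Since $\Delta g$ and $v$ tend to zero, so does $(I-J)y$. So does $Jy=-J\Delta x$, and therefore also $u$. Passing to the limit in \eqref{eq:sys} and in $Jy=Jg$ gives $Ax_\infty=0$ and $J\nabla\Phi(x_\infty)=0$. Thus $x_\infty\cdot\nabla\Phi(x_\infty)=0$, which forces $x_\infty=0$.
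\hfill$\qed$

\vspace{.05in}

For the converse we use two tightly coupled agents with large curvature, weakly linked to many agents with small curvature.

\vspace{.05in}

{\bf Proof of Theorem~\ref{th:div}:}
If $a>2$, take $f_i(x)=Lx^2/2$ and all signals zero. The average state is then multiplied by $1-a<-1$ at each step. So suppose that $a\le2$.

{\em Step 1: the instance.}
Let $\eta>0$ be a small absolute constant, to be fixed below; the constants in $O(\cdot)$ do not depend on it. Put $h=\eta a/2\le\eta$. The hypothesis gives $\gamma\le a^3/C^3$ and $m\le a^5/C^4$. For $C$ large in terms of $\eta$, therefore,
$$\gamma\le\eta^2h^3,\qquad m\le\eta^4h^5.$$
Define
\begin{gather*}
n=2+\big\lceil2/(\eta h)^2\big\rceil,\qquad q=\sqrt{2/(n-2)},\\
\ell=\eta^2h^3,\qquad\lambda=\ell(1+q^2),\qquad\nu=\ell q,
\end{gather*}
so that $\eta h/2\le q\le\eta h$. With $J_2$ the $2\times2$ averaging matrix, let
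$$W=(1-\lambda)\operatorname{diag}(J_2,I_{n-2})+\lambda J.$$
Its eigenvalues are $1$, which is simple, $1-\lambda$, and $0$. Since $\lambda\ge\gamma$, Assumption~\ref{as:W} holds. Let $\alpha f_i(x)=h_ix^2/2+b_ix$, where $h_1=h_2=h$ and $h_i=m$ for $i\ge3$. These costs are admissible because $m\le h\le a$. The coefficients $b_i$ allow us to prescribe $y(0)$ freely.

Let $T$ be a multiple of $4$ with
\begin{equation}\label{eq:period}
|\nu T-\pi(1-h/32)|\le2\nu.
\end{equation}
Set $\sigma_1=\theta_1=\sigma$, where $\sigma(t)=1$ exactly when $t$ is odd and $(t\bmod T)<T/2$. All other signals are zero.

{\em Step 2: reduced equations.}
In the rest of this proof, $x_i$ and $y_i$ are the entries of the normalized variables. Give agents $3,\ldots,n$ a common initial state, so that their states always agree. Put
\begin{gather*}
X=\frac{x_1+x_2}2,\quad\tilde x=\frac{x_1-x_2}2,\quad\tilde y=\frac{y_1-y_2}2,\\
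V=\ell(x_3-X),\quad U=\frac{y_3}q,\quad R=\frac{y_1+y_2}2-V.
\end{gather*}
In the coordinates $(X,\tilde x,x_3)$, the vector $Ax$ equals $(-V,\tilde x,q^2V)$. The inputs $u$ and $v$ equal $(\phi,\phi,0)$ and $(\psi,\psi,0)$, where
$$\phi=\frac\sigma2(V+R+\tilde y),\qquad\psi=\frac{\sigma h}2(\Delta X+\Delta\tilde x).$$
Hence \eqref{eq:sys} gives $\Delta X=-R+\ell\phi$ and
\begin{align*}
\Delta V&=-\nu U-\nu q(V+\ell\phi)-\ell\Delta X,\\
\Delta U&=\nu(V+R+\psi-qU)-m(U+qV+q\ell\phi),\\
\Delta R&=h\Delta X-\ell(V+R+\psi-qU)-\Delta V,\\
\Delta\tilde x&=-\tilde x-\tilde y+\phi,\\
\Delta\tilde y&=-\tilde y+h\Delta\tilde x-\psi.
\end{align*}
This is a $T$-periodic linear system in $(V,U,R,\tilde x,\tilde y)$. Consider the cone
$$|U|\le|V|,\qquad\max\{|R|,|\tilde x|,|\tilde y|\}\le h|V|.$$
We claim that one period maps the cone into itself and multiplies $|V|$ by at least $1+h/32$. Starting from $V=1$ and $U=R=\tilde x=\tilde y=0$, the claim makes $x_3-X$ grow exponentially, which proves the theorem. By linearity, it suffices to prove the claim when $V(0)=1$.

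{\em Step 3: bounds over one period.}
Let $\zeta=V+\ii U$. We show by induction that
\begin{equation}\label{eq:boot}
|\zeta|,|R|,|\tilde y|\le2,\qquad|\tilde x|\le5
\end{equation}
at times $0,\ldots,T$. At a time $t$ at which \eqref{eq:boot} holds, we have $|\phi|\le3$ and $|\tilde x(t+1)|\le5$. Moreover, $\psi(t)$ and $\tilde y(t+1)$ are $O(h)$, $\Delta V(t)=O(\ell)$, and $R(t+1)=(1-h)R(t)+O(\ell)$. Thus, if \eqref{eq:boot} holds before time $t$,
\begin{equation}\label{eq:R}
|R(t)|\le h(1-h)^t+O(\ell/h)=O(h).
\end{equation}
As long as \eqref{eq:boot} holds, we also have
\begin{equation}\label{eq:zeta}
\zeta(t+1)=e^{\ii\nu}\zeta(t)+\ii\nu\psi(t)+\epsilon(t),
\end{equation}
where $\epsilon(t)=O(\nu q+m+\ell|R(t)|+\ell^2)$. Since $T=O(1/\nu)$, \eqref{eq:R} bounds the sum of $|\epsilon(t)|$ over these times by
\begin{equation}\label{eq:err}
O\Big(q+\frac m\nu+\ell+\frac{\ell^2}{h\nu}\Big)=O(\eta h).
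\end{equation}
Consequently, if \eqref{eq:boot} holds before time $t\le T$,
\begin{equation}\label{eq:rot}
\zeta(t)=e^{\ii\nu t}\zeta(0)+O(h).
\end{equation}
Since $|\zeta(0)|\le\sqrt2$, the induction closes for small $\eta$.

{\em Step 4: growth.}
By Step 3, $\Delta X=O(h)$ and $\tilde x(t+1)=\sigma(t)V(t)/2+O(h)$. If $\sigma(t)=1$, then $\sigma(t-1)=0$, and so $\tilde x(t)=O(h)$. Therefore
$$\psi(t)=\frac h4\sigma(t)V(t)+O(h^2).$$
Write $\zeta_0=\zeta(0)$. Summing \eqref{eq:zeta}, and using \eqref{eq:err}, \eqref{eq:rot}, and $h\le\eta$,
\begin{align*}
e^{-\ii\nu T}\zeta(T)=\;&\zeta_0+\frac{\ii h}8\sum_{t=0}^{T-1}\nu\sigma(t)\big(\zeta_0+e^{-2\ii\nu t}\bar\zeta_0\big)\\
&+O(\eta h).
\end{align*}
Here $\sum_t\nu\sigma(t)=\pi/4+O(h)$ and
\begin{align*}
\sum_{t=0}^{T-1}\nu\sigma(t)e^{-2\ii\nu t}&=\frac12\int_0^{\pi/2}e^{-2\ii\tau}d\tau+O(h)\\
&=-\frac\ii2+O(h).
\end{align*}
By \eqref{eq:period}, $e^{\ii\nu T}=-(1-\ii\pi h/32)+O(h^2)$. The two terms in $\ii\pi h/32$ cancel, leaving
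$$-\zeta(T)=\zeta_0+\frac h{16}\bar\zeta_0+O(\eta h).$$
For small $\eta$, this gives $|V(T)|\ge1+h/32$ and $|U(T)|\le1$.

Finally, $T\ge1/\nu\ge\eta^{-3}h^{-4}$ and $\ell/h=\eta^2h^2$, so \eqref{eq:R} gives $|R(T)|\le h$. In the second half of the period $\phi=\psi=0$, and each step maps $(\tilde x,\tilde y)$ to $(-\tilde y,-h(\tilde x+\tilde y))$. For $h\le1/8$ this at least halves $|\tilde x|+4|\tilde y|$. Hence $|\tilde x(T)|$ and $|\tilde y(T)|$ are at most $13\cdot2^{-T/2}\le h$. This proves the claim.
\hfill$\qed$

\vspace{.05in}

{\bf Proof of Theorem~\ref{th:main}:}
Part 1) follows from Theorems~\ref{th:conv} and~\ref{th:div}. The lower bound in part 2) follows from Theorem~\ref{th:conv} with $a=c\min\{\gamma\sqrt\kappa,\gamma^{1/3}\}$.

For the upper bound, take $n=2$, $W=(1-\gamma)I+\gamma J$, all signals zero, and scalar quadratic costs with equal curvatures. With curvature $\mu$, the average error is multiplied by $1-m$ at each step. With curvature $L$, the disagreement has characteristic equation $(s+\gamma)^2+as=0$, where $s=z-1$. This equation has a root in $[-2\gamma^2/a,0)$, which suitable initial states and linear terms excite. Hence
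\begin{equation}\label{eq:upper}
1-\mathcal R(\alpha)\le\min\Big\{\frac a\kappa,\frac{2\gamma^2}a\Big\}\le\frac{\sqrt2\,\gamma}{\sqrt\kappa}.
\end{equation}
If $\gamma\le\kappa^{-3/4}$, then $\gamma/\sqrt\kappa\le\gamma^{1/3}/\kappa$, and we are done. Otherwise, Theorem~\ref{th:div} shows that $\mathcal R(\alpha)\le1$ requires $a\le C\gamma^{1/3}$, and \eqref{eq:upper} also gives $1-\mathcal R(\alpha)\le C\gamma^{1/3}/\kappa$.
\hfill$\qed$

\subsection{Three Special Cases}

In the divergent instance, $\theta$ varies in time, $\sigma$ varies in time, and $\sigma$ varies across agents. All three features are needed.

\vspace{.05in}

\begin{theorem}\label{th:free}
There is an absolute constant $c'>0$ such that \eqref{eq:rate} holds for all $\alpha\le c'/L$, provided that at least one of the following conditions is satisfied.
\begin{itemize}
\item[1)] Each $\theta_i(t)$ is constant in time.
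\item[2)] Each $\sigma_i(t)$ is constant in time.
\item[3)] $\sigma_1(t)=\cdots=\sigma_n(t)$ for every $t$.
\end{itemize}
In each case the signals are otherwise arbitrary.
\end{theorem}

\vspace{.05in}

{\bf Proof of Theorem~\ref{th:free}:}
As in the proof of Theorem~\ref{th:conv}, it suffices to show that $\|\Delta g\|\le K$ when $a$ is below a small absolute constant.

In case 1), $v=\Delta(\Theta g)$, so $Sv\doteq F\Theta g$ by \eqref{eq:commute}. Hence $\|Bv\|_T+\|BSv\|_T\lesssim\|g\|_T+K$, and \eqref{eq:soly} gives $\|u\|_T\le\|y\|_T\lesssim\|g\|_T+K$. By \eqref{eq:g}, $\|g\|_T\lesssim a\|g\|_T+K$. Thus $\|g\|\le K$, and so $\|\Delta g\|\le K$.

For the other cases, \eqref{eq:soly} gives $Ay\doteq B\Delta g-ABv$. Together with \eqref{eq:sys} and \eqref{eq:loop}, this yields
$$\|Ay\|_T+\|\Delta y\|_T\lesssim\|\Delta g\|_T+K.$$
In case 2), $FAu\doteq B\Delta u=B\Sigma\Delta y$. In case 3), $Au=\sigma_1Ay$. Either way $\|FAu\|_T\lesssim\|\Delta g\|_T+K$. Then \eqref{eq:dg} gives $\|\Delta g\|_T\lesssim a\|\Delta g\|_T+K$, as required.
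\hfill$\qed$

\vspace{.05in}

In particular, when $C\alpha^*\le\alpha\le c'/L$, the instance of Theorem~\ref{th:div} converges linearly if agent $1$ keeps to either one of its two orders.

Under any of the three conditions, the best worst-case value of one minus the rate is $\asymp\min\{\gamma/\sqrt\kappa,1/\kappa\}$. This order is attained with $a=c'\min\{\gamma\sqrt\kappa,1\}$. It cannot be improved, because \eqref{eq:upper} and the requirement $a\le2$ were obtained with all signals zero. Arbitrary switching therefore raises the asymptotic number of iterations per digit of accuracy from the order of
$$\frac{\sqrt\kappa}\gamma+\kappa\qquad\text{to that of}\qquad\frac{\sqrt\kappa}\gamma+\frac{\kappa}{\gamma^{1/3}}.$$
The ratio is bounded when $\gamma\le\kappa^{-3/4}$. Its largest order is $\kappa^{1/6}$, reached at $\gamma=\kappa^{-1/2}$.

\section{Conclusion}

The freedom to reorder operations, introduced in \cite{linliu} for subgradient-push, extends to gradient tracking at a price. The safe stepsize falls from order $1/L$ to order $\max\{\gamma^{1/3},\kappa^{-1/4}\}/L$, and one switching agent is enough to cause the full loss. There is no loss of order if each agent fixes the order of one of its two updates, which suggests doing so when switching is used for privacy. The bounds are sharp in the worst case over networks and costs; the absolute constants have not been optimized, and a particular network may tolerate larger stepsizes. Our convergence results concern fixed symmetric weights, and we have not determined the corresponding thresholds for directed or time-varying graphs.

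\begin{thebibliography}{99}

\bibitem{nedic2009}
A.~Nedi\'c and A.~Ozdaglar. Distributed subgradient methods for multi-agent optimization. {\em IEEE Transactions on Automatic Control}, 54(1):48--61, 2009.

\bibitem{sayed}
A.~H. Sayed. Adaptation, learning, and optimization over networks. {\em Foundations and Trends in Machine Learning}, 7(4--5):311--801, 2014.

\bibitem{diging}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. {\em SIAM Journal on Optimization}, 27(4):2597--2633, 2017.

\bibitem{quli}
G.~Qu and N.~Li. Harnessing smoothness to accelerate distributed optimization. {\em IEEE Transactions on Control of Network Systems}, 5(3):1245--1260, 2018.

\bibitem{augdgm}
J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In {\em IEEE Conference on Decision and Control}, 2015.

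\bibitem{atc}
A.~Nedi\'c, A.~Olshevsky, W.~Shi, and C.~A. Uribe. Geometrically convergent distributed optimization with uncoordinated step-sizes. In {\em American Control Conference}, 2017.

\bibitem{alghunaim}
S.~A. Alghunaim, E.~K. Ryu, K.~Yuan, and A.~H. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. {\em IEEE Transactions on Automatic Control}, 66(6), 2021.

\bibitem{xu}
J.~Xu, Y.~Tian, Y.~Sun, and G.~Scutari. Distributed algorithms for composite optimization: Unified framework and convergence analysis. {\em IEEE Transactions on Signal Processing}, 69, 2021.

\bibitem{tian}
Q.~Tian, L.~Chai, and J.~Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601, 2026.

\bibitem{berahas}
A.~S. Berahas, R.~Bollapragada, and S.~Gupta. A flexible gradient tracking algorithmic framework for decentralized optimization. arXiv:2312.06814, 2023.

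\bibitem{dish}
X.~Niu and E.~Wei. DISH: A distributed hybrid optimization method leveraging system heterogeneity. arXiv:2212.02638, 2022.

\bibitem{linliu}
Y.~Lin and J.~Liu. Heterogeneous distributed subgradient. arXiv:2303.17060, 2023.

\bibitem{tool}
Y.~Lin and J.~Liu. An analysis tool for push-sum based distributed optimization. arXiv:2304.09443, 2023.

\bibitem{acc}
Y.~Lin, M.~Gamarra, and J.~Liu. Heterogeneous distributed subgradient. In {\em American Control Conference}, 2024.

\bibitem{landau}
L.~D. Landau and E.~M. Lifshitz. {\em Mechanics}. Pergamon Press, third edition, 1976.

\bibitem{oshea}
R.~O'Shea. An improved frequency time domain stability criterion for autonomous continuous systems. {\em IEEE Transactions on Automatic Control}, 12(6), 1967.

\bibitem{zames}
G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. {\em SIAM Journal on Control}, 6(1):89--108, 1968.

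\bibitem{lessard}
L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. {\em SIAM Journal on Optimization}, 26(1):57--95, 2016.

\bibitem{freeman}
R.~A. Freeman. Noncausal Zames--Falb multipliers for tighter estimates of exponential convergence rates. In {\em American Control Conference}, 2018.

\end{thebibliography}

\end{document}
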